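# Conditional lower bounds for direct likelihood computation in stochastic compartmental models of infectious disease

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a stochastic compartmental model to discretely observed counts requires its transition probabilities. For an acyclic model with $N$ individuals and $d$ types of transition, the recursion of Ho, Crawford and Suchard computes them on a lattice of about $N^d$ points. We show that this exponent is nearly optimal in the worst case, assuming that satisfiability of branching programs cannot be decided exponentially faster than by exhaustive search. For each large fixed $d$, this hypothesis excludes time $O(N^{d-C\sqrt d})$, with $C$ an absolute constant, when one rate is tabulated and all others obey mass action. When every rate obeys mass action and $d$ is part of the input, the hypothesis for programs of subquadratic size excludes time $d^{O(d)}N^{(1-\varepsilon)d}$. We also consider the susceptible-infectious-removed (SIR) model in $K$ interacting regions, with piecewise constant rates, observed incidence and unobserved removals. Here the first hypothesis excludes time $O(N^{K/3-C})$. All three bounds use rate constants of size polynomial in $N$, and apply to randomized algorithms that may err in the log likelihood by a small power of $N$.

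## 1 Introduction

Compartmental models describe an epidemic through the number of people in each of several health states. The SIR model has two types of transition, and a latent period adds a third. Models that distinguish stages of disease, ages or regions have many more. Surveillance records counts only at separated times, so the likelihood of a stochastic model is a sum over all histories that agree with the records.

Ho et al. (2016) evaluate this sum by counting the events of each type. The counts form a multivariate birth process, whose Laplace-transformed transition probabilities satisfy a recursion on a $d$-dimensional lattice. For acyclic models, their Theorem 2 gives the cost $O(LN^d)$, where $L$ is the number of transform evaluations. Sherlock (2021) trims the lattice and applies uniformization to it, with the same exponent $d$.

There are reasons to hope for a much smaller exponent. A mass-action model has few parameters compared with the size of its lattice. A likelihood needs only one entry of the transition matrix for each interval. Moreover, a Monte Carlo estimate of that entry is usually enough.

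In this paper, we show that these advantages barely lower the worst-case exponent, under hypotheses on satisfiability that we state in Section 2. We construct a model that guesses an assignment of nearly $d\log_2N$ Boolean variables and then checks it. To reach the exponent $d$, almost every transition must carry almost $\log_2N$ bits. We therefore store the assignment in the populations of one long chain and move it with a much smaller controller. The controller sometimes errs, and a single error is far more likely than a correct guess. We make it recover from any state and check its guess repeatedly, so that a false acceptance requires many errors.

Section 3 gives this construction and two lower bounds. Theorem 1 concerns fixed $d$ and allows one tabulated rate. Theorem 2 concerns pure mass action with growing $d$, and its sharp form needs a stronger hypothesis. In Section 4, we turn to the SIR model with the kind of data in the Ebola analysis of Ho et al., who treat each prefecture as closed. We show that when regions infect one another and rates change between observations, the exponent must grow linearly with the number of regions, under the hypothesis of Theorem 1.

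## 2 Compartmental models and their complexity

### 2.1 Notation and definitions

A compartmental model moves one individual from compartment $i$ to compartment $j$ at rate $\mu_{ij}(\mathbf Y)$, where $\mathbf Y$ is the vector of populations. Let $N$ be the total population and $d$ the number of rates that are not identically zero. The model is *acyclic* if these $d$ transitions form a directed acyclic graph.

**Definition 1.** A rate obeys *mass action* if
$$\mu_{ij}(\mathbf Y)=Y_i\Big(\alpha_{ij}+\sum_l\beta_{ijl}Y_l\Big).$$
It is *tabulated* if $\mu_{ij}(\mathbf Y)=\alpha_{ij}Y_i\,\varphi(Y_l)$ for one compartment $l$ and a function $\varphi:\{0,\dots,N\}\to\{0,1\}$ listed in the input. A model is *moderate* if all its coefficients are integers between $0$ and $N^{16}$.

We write $P_{\mathbf{uv}}=\Pr\{\mathbf Y(1)=\mathbf v\mid\mathbf Y(0)=\mathbf u\}$. All algorithms may be randomized and must succeed with probability at least $2/3$.

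For moderate acyclic models, time $d^{O(1)}(N+1)^{d+O(1)}$ suffices to find $\log P_{\mathbf{uv}}$ to constant accuracy. Indeed, at most $(N+1)^d$ states are reachable, the total rate is at most $\bar\mu=2dN^{18}$, and a nonzero $P_{\mathbf{uv}}$ is at least $e^{-\bar\mu}/(dN)!$. Uniformization therefore needs only $(dN)^{O(1)}$ terms and digits.

### 2.2 Hardness assumptions

A *branching program* on variables $w_0,\dots,w_{n-1}$ has nodes $1,\dots,\sigma$, an accepting exit $\sigma+1$ and a rejecting exit $\sigma+2$. Each node $g$ names a variable and has two successors $g_0,g_1>g$. The computation starts at node $1$ and moves from $g$ to $g_w$, where $w$ is the value of the named variable. The program is *satisfiable* if some assignment leads to acceptance. Its *size* $s$ is an upper bound on both $n$ and the length of its self-delimiting binary description $z$.

**Assumption 1** (Exhaustive search). For no $\varepsilon>0$ can satisfiability of branching programs be decided in time $2^{(1-\varepsilon)n}s^{O(1)}$.

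**Assumption 2** (Short programs). For some $\delta\in(0,1)$, Assumption 1 remains true for programs with $s\le n^{2-\delta}$.

**Assumption 3** (Satisfiability hypothesis). For no $\varepsilon>0$ can satisfiability of formulas in conjunctive normal form (CNF) of length $\ell$ be decided in time $O(2^{\ell^{1-\varepsilon}})$.

Hypotheses on branching programs were advocated by Abboud et al. (2016). A CNF formula is a branching program with one node per literal, so Assumption 1 follows from the randomized form of the hypothesis of Cygan et al. (2016) for clauses of unbounded width. Assumption 3 is the randomized form of a hypothesis of Stearns and Hunt (1990). Both of these hypotheses remain open after the recent refutation of the Exponential Time Hypothesis (MIT Hardness Group, 2026), which we do not use. Assumption 2 is stronger and less studied than Assumption 1, and we need it only for Theorem 2(i).

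### 2.3 Limitations of earlier lower bounds

Shapiro and Delgado-Eckert (2010) prove that infection probabilities on a contact network are NP-hard to compute. Qiu et al. (2023) prove NP-hardness of approximating the probability of a network snapshot. These results give each individual separate compartments, so they do not determine the exponent of $N$.

Simulating counter machines by random encounters is a known idea (Angluin et al., 2008; Soloveichik et al., 2008). Soloveichik (2009) derives conditional lower bounds for predicting reaction networks to constant accuracy, a task that a few simulated trajectories accomplish. Our mass-action transitions are those of immediate observation nets, for which Esparza et al. (2019) prove PSPACE-hardness of reachability. Our handshakes between compartments resemble theirs, but their construction stores only a bounded number of bits in each compartment.

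The closest bound in form is that of Künnemann et al. (2023). Under a hyperclique hypothesis, they obtain the exponent $d-2-o(1)$ for reachability in linearly bounded vector addition systems with $d$ counters. Those systems have an error-free control graph whose size is not counted in $d$. Here the controller is stochastic, and all of its transitions count.

We also borrow the phased transfer of packets along a chain from charge-coupled devices (Boyle and Smith, 1970), and recovery from arbitrary states from Dijkstra (1974).

## 3 Lower bounds for transition probabilities

Fix a branching program and integers $q,r\ge1$ with $k:=q^2+1\le n$. Put
$$p=q+1,\qquad b=\lceil n/k\rceil,\qquad a=\lceil\sqrt s\,\rceil .$$
We construct a *mass-action version* and a *tabulated version* of a model. They differ only in how they read $z$. A letter denotes both a compartment and its population.

### 3.1 Valve programs

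The *data compartments* are a reservoir $A$, a sink $Z$, gates $G$ and $H$, a tally $Q$, a fixed number of counters $W_i$, and a chain $D_0,\dots,D_{pq}$. The mass-action version also has pointers $E_1,\dots,E_a$. We call the following transitions *valves*:
$$A\to G,\qquad Q\to H,\qquad H\to Z,\qquad G\to W_i\to H,$$
$$G\to D_0\to D_1\to\dots\to D_{pq}\to H,\qquad G\to E_x\to Z .$$

**Definition 2.** A *valve program* is a finite set of lines. An ordinary line $\ell$ has a set of open valves, a set of data compartments called sensors, and successors $\ell^+$ and $\ell^-$. It repeatedly applies the first of these rules that is possible:

1. If a sensor is occupied, go to $\ell^+$.
2. Move one individual through any open valve whose source is occupied.
3. Go to $\ell^-$.

There are three other kinds of line. A *coin line* chooses between its two successors with equal probability. A *table line* goes to $\ell^+$ if $\varphi(W_1)=1$ and to $\ell^-$ otherwise. A *terminal line* applies only rule 2 and is never left.

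The following subroutines assume that $A$ does not run out. Except for the reset, they also assume that the gates and pointers start empty, and they leave them empty.

**Reset.** One line without sensors opens $G\to W_1$, $H\to Z$, every $W_i\to H$ and every $E_x\to Z$. From any state, it empties the gates, counters and pointers.

**Counting.** To increment a compartment $X$ fed by $G$, use a line that opens $A\to G$ with sensor $G$, followed by a line that opens $G\to X$. Exactly one individual passes. To decrement a compartment $X$ feeding $H$, use a line that opens $X\to H$ with sensor $H$. Its successor $\ell^-$ reports that $X$ was empty. Its successor $\ell^+$ opens $H\to Z$ and then reports success. Thus we can run any counter program on the $W_i$, with $O(1)$ lines per instruction.

**Rotation.** Call $D_p,D_{2p},\dots,D_{qp}$ the *gaps*, and call the other $k$ compartments of the chain the *cells*. A *shift* consists of $p$ lines without sensors. For $j=p,p-1,\dots,1$ in turn, a line opens all valves $D_{i-1}\to D_i$ with $i\equiv j\pmod p$.

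A *rotation* performs a shift and then decrements $D_{pq}$ until it is empty. After each successful decrement, it increments $D_0$ and an initially cleared counter. We say that the rotation *displays* the final value of that counter.

**Lemma 1.** *After a rotation, all gaps are empty. If they were also empty before it, the rotation moves the population of each cell to the next cell, cyclically, and displays the former population of the last cell.*

*Proof.* Since $p\ge2$, the valves opened by one line share no compartment, so each source is emptied into its target. The last line of the shift empties $D_0,D_p,\dots,D_{(q-1)p}$, and the loop empties $D_{pq}$. This proves the first claim.

If the gaps start empty, the first line fills each gap from the preceding cell. Each later line fills only compartments that the previous line emptied, so no populations merge. Each population therefore advances by one cell, except that of the last cell, which reaches $D_{pq}$. The loop copies it to $D_0$. ∎

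**Reading the assignment.** To read $w_i$, rotate $k$ times. By repeated halving, extract binary digit $\lfloor i/k\rfloor$ of the number displayed by rotation $(i\bmod k)+1$. If the gaps are empty, Lemma 1 shows that this restores the chain. Successive reads then agree with a single assignment, whatever the cells contain.

**Reading the description.** In the tabulated version, set $\varphi(i)=z_i$, padding $z$ with zeros. One table line reads $z_i$ when $W_1=i$.

In the mass-action version, arrange the padded description in an $a\times a$ array $(z_{xy})$. Division by $a$ converts $i$ to a pair $(x,y)$. A sequence of $a$ decrements branches on $x$ and increments $E_x$, after which the branches rejoin. A second sequence branches on $y$ to a line with no open valves and with sensors $\{E_{x'}:z_{x'y}=1\}$. This line takes its successor $\ell^+$ exactly when $z_{xy}=1$. We record the answer in a counter and empty the pointers. This takes $O(a)$ lines.

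**Evaluation.** A fixed Turing machine evaluates a branching program in work space $O(\log s)$, given read access to $z$ and $w$. Following Fischer et al. (1968), store the work tape on each side of the head as an integer. These integers are at most $s^{O(1)}$, and a machine step needs only addition, multiplication and division by constants. We obtain a fixed counter program that runs in $s^{O(1)}$ steps and has one instruction for reading $z$ and one for reading $w$. We replace these two instructions by the subroutines above.

The complete program starts with $b$ in a counter and $3r$ in $Q$.

> **Algorithm 1.**
>
> 1. *Guess.* Load $k$ into a counter. Repeat $k$ times: shift, form a number from $b$ coin tosses by doubling and adding, and add it to $D_0$.
> 2. *Verify.* Reset. Load $k$ and, in the mass-action version, $a$. Rotate $k$ times. Evaluate the branching program. If it rejects, go to a terminal line that opens no valve.
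> 3. *Tally.* Decrement $Q$. If this succeeds, return to step 2. Otherwise go to the terminal line "end", which opens every valve except $Q\to H$.

We load $k$ by $q$ increments and a fixed routine for $q^2+1$, and we control all loops with counters. The program therefore has $O(q)$ lines in the tabulated version and $O(q+a)$ lines in the mass-action version. Let $\ell_*$ be the first line of step 3. It has sensor $H$, and it is the only line that opens $Q\to H$.

### 3.2 From programs to compartmental models

Let $N_0=s^c2^b$, $N=rN_0$ and $\rho=N^4$, where $c\ge3$ is a sufficiently large absolute integer. For each line $\ell$, add an *active* compartment $F_\ell$ and two *finished* compartments $F_\ell^+$ and $F_\ell^-$. We say that $F_\ell^\pm$ *calls* the line $\ell^\pm$. Table 1 lists the transitions, and we omit those whose rate is identically zero.

| Level | Transition | Rate |
|---|---|---|
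| 1 | *entry* $A\to F_\ell$ | $\rho A\times$ (population of the compartments calling $\ell$) |
| 1 | $F_\ell\to F_\ell^-$, for $\ell$ not terminal | $\rho F_\ell$ |
| 1 | $F_\ell\to F_\ell^+$, for a coin line | $\rho F_\ell$ |
| 2 | valve $X\to X'$ | $\rho^2X\sum_{\ell\text{ opening this valve}}F_\ell$ |
| 3 | $F_\ell\to F_\ell^+$, for an ordinary line | $\rho^3F_\ell\sum_{X\text{ a sensor of }\ell}X$ |
| 3 | $F_\ell\to F_\ell^+$, for the table line | $\rho^3F_\ell\,\varphi(W_1)$ |
| 4 | $F_\ell^\pm\to Z$ | $\rho^4F_\ell^\pm\sum_{\ell'}F_{\ell'}$ |

*Table 1: Transitions of the model that runs Algorithm 1.*

The model is moderate and acyclic. The chain contributes $q^2+q$ transitions and each line at most five. Hence $d\ge k$ and, for large $c$,
$$d\le q^2+cq\ \ \text{(tabulated)},\qquad d\le q^2+c(q+\sqrt s)\ \ \text{(mass action)}.\tag{1}$$
The count of transitions is $O(s)$ and does not depend on $c$, so we may also assume $N\ge8d^2$.

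The initial state $\mathbf u$ has $3r$ individuals in $Q$, $b$ in a counter, one in the active compartment of the first line, and the rest in $A$. The final state $\mathbf v$ has one individual in $F_{\rm end}$ and the rest in $Z$. It is absorbing. Constructing the instance takes time polynomial in $s$ and $\log r$, plus $O(N)$ to list $\varphi$.

Call an event an *error* if a transition of higher level has positive rate just before it.

**Lemma 2.** *A trajectory has at most $dN$ events. Given the past, each event is an error with probability at most $\eta=1/(8dN)$. The probability of at least $r$ errors is at most $8^{-r}$.*

*Proof.* Each individual uses each transition at most once. A positive rate of level $j$ lies between $\rho^j$ and $N^2\rho^j$. Hence an error has conditional probability at most $dN^2/\rho=d/N^2\le\eta$. A union bound over the positions of $r$ errors gives $\binom{dN}{r}\eta^r\le8^{-r}$. ∎

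**Lemma 3.** *Consider consecutive events without an error, the first of which is an entry into $F_\ell$ from an arbitrary state. These events execute the valve program from line $\ell$ on the current data, except that each entry also removes one individual from $A$. Events without an error that start from $\mathbf u$ likewise execute the program from its first line.*

*Proof.* An entry requires an occupied finished compartment. Since this entry is not an error, all rates of level 4 vanish just before it, so all active compartments are empty. Afterwards there is exactly one active individual, in $F_\ell$. Events of level 4 then empty every finished compartment. The state $\mathbf u$ already has this form.

From here, levels 3, 2 and 1 apply the rules of Definition 2 in the required order. At a coin line, the two exits are the only possible events and have equal rates. When the active individual leaves for $F_\ell^\pm$, the only possible event is the entry into $F_{\ell^\pm}$. The argument now repeats. ∎

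**Lemma 4.** *If the branching program is satisfiable, then $P_{\mathbf{uv}}\ge N^{-d}$. Otherwise $P_{\mathbf{uv}}\le e^{-r}$.*

*Proof.* Suppose it is satisfiable. Step 1 can place any $k$ numbers below $2^b$ in the cells, and it leaves the gaps empty. Fix $kb$ coin outcomes that store a satisfying assignment.

With these outcomes and no errors, the program verifies the assignment $3r+1$ times and reaches the line "end". The guess and each verification take at most $s^{O(1)}2^b$ individuals from $A$, so $A$ does not run out before then if $c$ is large. The last line drains all other data compartments into $Z$, which gives $\mathbf v$.

The jump chain therefore reaches $\mathbf v$ with probability at least $2^{-kb}(1-\eta)^{dN}\ge\frac78 2^{-kb}$. Given the jump chain, the time to absorption has mean at most $dN/\rho\le1/8$. Markov's inequality yields
$$P_{\mathbf{uv}}\ge(7/8)^2\,2^{-kb}\ge N^{-k}\ge N^{-d}.$$

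Now suppose the branching program is unsatisfiable. Call an event $Q\to H$ a *tally event*. We claim that a stretch of consecutive events without an error contains at most two tally events, whatever state it starts from.

Suppose that it contains three. After the first, both $F_{\ell_*}$ and $H$ are occupied. Only a valve can empty $H$, so $H$ is still occupied just before the next valve event. That event is not an error, and $H$ is a sensor of $\ell_*$, so $F_{\ell_*}$ must be empty by then. An entry into $F_{\ell_*}$ therefore occurs between the first two tally events, and Lemma 3 applies from that entry onward.

After the second tally event, the program goes to step 2. It must enter $\ell_*$ again before the third. This entry draws on $A$, which never increases, so $A$ is nonempty throughout the intervening steps. The reset clears the gates, counters and pointers. The $k$ rotations empty the gaps, by Lemma 1. The evaluation thus reads a single assignment correctly, and it reaches $\ell_*$ only if that assignment is accepted. This contradiction proves the claim.

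Reaching $\mathbf v$ requires $3r$ tally events. A trajectory with $j$ errors has at most $j+1$ maximal stretches without an error, and hence at most $j+2(j+1)$ tally events. Thus $3j+2\ge3r$, which gives $j\ge r$. Lemma 2 completes the proof. ∎

### 3.3 The exponent of the population size

By Lemma 4, an estimate of $\log P_{\mathbf{uv}}$ within $\Delta$ decides satisfiability whenever
$$r-d\log N>2\Delta.\tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under Assumption 1 for every fixed $d\ge C$. Consider moderate acyclic models with at most $d$ transitions, in which one rate is tabulated and all others obey mass action. No algorithm estimates $\log P_{\mathbf{uv}}$ within $N^{1/(2\sqrt d)}$ for all such models in time $O(N^{d-C\sqrt d})$.*

*Proof.* Let $C=2c+4$, and let $q$ be the largest integer with $q^2+cq\le d$. Then $q\ge2$ and $q+1\le\sqrt d$. Maximality of $q$ gives $q^2-q\ge d-C\sqrt d$.

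Use the tabulated version with $r=\lceil N_0^{1/q}\rceil$. By (1), it has at most $d$ transitions. Since $r^{q+1}\ge N$, we have $r\ge N^{1/\sqrt d}$, so (2) holds for large $n$. Programs with bounded $n$ are solved by enumeration. Finally, $N\le2N_0^{1+1/q}$, so the supposed algorithm decides satisfiability in time
$$O(N^{q^2-q})+s^{O(1)}=O(N_0^{k-2})+s^{O(1)}\le2^{(1-2/k)n}s^{O(1)}.$$
As $k$ is fixed, this contradicts Assumption 1. ∎

When $d$ may grow, the rate constants can hold the branching program and the table is unnecessary.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider estimating $\log P_{\mathbf{uv}}$ within $N^{\varepsilon/4}$ for moderate acyclic mass-action models, with $d$ part of the input.*

*(i) Under Assumption 2, this is impossible in time $d^{O(d)}N^{(1-\varepsilon)d+O(1)}$.*

*(ii) Under Assumption 3, this is impossible in time $d^{O(d)}N^{O(d^{1-\varepsilon})}$.*

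*Proof.* Use the mass-action version with $r=\lceil N_0^{\varepsilon/2}\rceil$. Then $N^{\varepsilon/4}\le2N_0^{3\varepsilon/8}=o(r)$. In both parts, $b$ will be at least a positive power of $n$ and $d\log N$ will be $O(n)$. Thus (2) holds for large $n$.

(i) Let $s\le n^{2-\delta}$ and $q=\lceil n^{1/2-\delta/8}\rceil$. Then $k\sim n^{1-\delta/4}$, $b\sim n^{\delta/4}$ and $\sqrt s=o(k)$. By (1), $d\sim k$. Also $\log_2N\sim(1+\varepsilon/2)b$. The supposed algorithm takes time
$$2^{(1-\varepsilon)(1+\varepsilon/2)n+o(n)}=O\big(2^{(1-\varepsilon/2)n}\big),$$
contrary to Assumption 2.

(ii) A CNF formula of length $\ell$ gives a branching program of size $s=O(\ell\log\ell)$. Add unused variables so that $n=s$, and take $q=\lceil s^{1/3}\rceil$. Then $d=O(s^{2/3})$, $b\sim s^{1/3}$ and $\log N=O(s^{1/3})$. The running time is $\exp\{O(s^{2/3}\log s+s^{1-2\varepsilon/3})\}$, contrary to Assumption 3. ∎

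## 4 The SIR model in interacting regions

The models above use contact to drive many kinds of transition. We now allow only ordinary infection and removal.

Region $j=1,\dots,K$ has compartments $S_j,I_j,R_j$. During the interval $(\tau-1,\tau]$, its infection and removal rates are
$$S_j\sum_l\beta^{(\tau)}_{jl}I_l\qquad\text{and}\qquad\gamma_j^{(\tau)}I_j .$$
The initial state is known. The data give the number of new infections in each region and each interval $\tau=1,\dots,T$, and removals are unobserved. Let $\mathcal L$ be the probability of the data. We require that $T\le N$ and that every coefficient be a ratio of nonnegative integers at most $N$.

A forward pass over all states evaluates $\mathcal L$ in time $N^{2K+O(1)}$ for fixed $K$. If the regions are closed, the likelihood factorizes and the exponent does not depend on $K$.

### 4.1 Linear tests on hidden counts

A *register program* is a sequence of instructions of two kinds. A *load* replaces a register $x_j$ by any integer in a given range $[0,M]$. A *test* checks an equation $1+\sum_jc_jx_j=h$, with integers $c_j\ge0$ and $h\ge1$. Registers start at zero. The program is *feasible* if some choice of loaded values passes every test.

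Fix any $k\le n$, and put $b=\lceil n/k\rceil$ and $B=2^b$.

**Lemma 5.** *A branching program can be converted in polynomial time to a register program that is feasible exactly when the branching program is satisfiable. It has $k+O(1)$ registers and $O(s)$ instructions, and all $M$, $c_j$ and $h$ are at most some $\Lambda=O(B+s)$.*

*Proof.* We may use linear equations and inequalities with signed coefficients in a bounded number of registers. An inequality becomes an equation once we load a slack register. If $x$ has range $[0,M]$, we replace $-x$ by $\bar x-M$, after loading $\bar x\in[0,M]$ and testing $x+\bar x=M$. These scratch registers are reused.

Load $x_1,\dots,x_k$ in $[0,B-1]$. Their binary digits represent the assignment. Load $y=0$ and process the nodes $g=1,\dots,\sigma$ in order. Before node $g$, we maintain that $g+y$ is the first node or exit on the computation path whose index is at least $g$.

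Suppose that node $g$ names digit $\lambda$ of $x_j$. Load
$$x'\in[0,2^\lambda-1],\quad x''\in[0,2^{b-\lambda-1}-1],\quad w,e_0,e_1\in\{0,1\},\quad y'\in[0,\sigma+1],$$
and require
$$x_j=x'+2^\lambda w+2^{\lambda+1}x'',\qquad e_1\le w,\qquad e_0\le1-w,$$
$$y\le(\sigma+1)(1-e_0-e_1),\qquad y'=y-1+(g_0-g)e_0+(g_1-g)e_1 .$$
The first equation makes $w$ the named digit. If $y>0$, the other constraints force $e_0=e_1=0$ and $y'=y-1$. If $y=0$, then $y'\ge0$ forces $e_w=1$ and $y'=g_w-g-1$. In both cases the constraints can be met, and $y'$ satisfies the invariant for node $g+1$.

Exchange the roles of $y$ and $y'$ and continue. After the last node, test $y=0$, which says that the computation accepts. Every term in these constraints is $O(B+s)$ over its range, which gives the bound $\Lambda$. ∎

### 4.2 Incidence data

We let the unobserved number of infectious individuals in a region serve as a register. Cases in one further region then carry out the tests.

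**Lemma 6.** *In polynomial time we can construct a regional SIR model and data with $K=k+O(1)$ and $N\le Ks^8B^3$ such that, for large $s$,*
$$\log\mathcal L\ge-O(s^3B)\ \text{ if the branching program is satisfiable},\qquad\log\mathcal L\le-\Omega(s^4B)\ \text{ otherwise}.$$
*The implied constants are absolute.*

*Proof.* Take one region for each register of Lemma 5, a *seed* region and a *sentinel* region. The seed consists of one infectious individual. Every other region starts with $N_1=s^8B^3$ susceptible individuals and no one else. A load uses three intervals and a test uses one, so $3\le T=O(s)$.

Coefficients and case counts that we do not specify are zero. Below, $S$ is the number of susceptible individuals in the region concerned at the start of the interval, as determined by the earlier data.

*Loads.* To load register $j$ in $[0,M]$, use these three intervals:

1. Set $\gamma_j=N$.
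2. Set $\beta_{j,\rm seed}=1/S$ and record $M$ cases in region $j$.
3. Set $\gamma_j=1$.

The first interval clears $I_j$ except with probability at most $Ne^{-N}$. The count in the second has probability
$$\binom SM(1-e^{-1/S})^Me^{-(S-M)/S}\ge e^{-1}(2M)^{-M},$$
with the convention $0^0=1$. After a successful clearing, the third interval leaves $I_j$ binomial with parameters $M$ and $e^{-1}$. Each value in $[0,M]$ then has probability at least $e^{-M}$.

*Tests.* Let the seed infect the sentinel region with coefficient $1/(Th)$, and let register $j$ do so with coefficient $c_j/(Th)$. The quantity $V=1+\sum_jc_jI_j$ is constant during the interval. The number of sentinel cases is therefore binomial with parameters $S$ and $\pi_V=1-e^{-V/(Th)}$. Record an integer $\xi$ with $|\xi-S\pi_h|\le1$.

A register region loses at most $T\Lambda$ susceptible individuals in all. The sentinel region loses at most $S/T+1$ in each test, so it retains at least $N_1/4-T$. Hence $S\ge N_1/5$ throughout, for large $s$.

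Suppose $V=h$. A binomial probability at $\xi$ is at least $(S+1)^{-1}\exp\{-S\,\mathrm{KL}(\xi/S,\pi)\}$, where KL is the Bernoulli relative entropy (Cover and Thomas, 2006, Theorem 11.1.4). We have $\mathrm{KL}(x,\pi)\le(x-\pi)^2/\{\pi(1-\pi)\}$ and $S\pi_h(1-\pi_h)\ge1$. Thus the recorded count has probability at least $1/\{e(N+1)\}$.

Suppose $V\ne h$. Since $V$ is an integer and $\pi_V$ is increasing and concave in $V$,
$$|\pi_V-\pi_h|\ge\pi_{h+1}-\pi_h\ge\frac{e^{-2/T}}{Th}\ge\frac1{2T\Lambda}.$$
It follows that $|\xi-S\pi_V|\ge S/(4T\Lambda)$ for large $s$. Hoeffding's inequality bounds a one-sided binomial deviation of size $x$ by $e^{-2x^2/S}$. The recorded count therefore has probability at most $\exp\{-N_1/(40T^2\Lambda^2)\}$.

If the register program is feasible, restrict to histories in which every clearing succeeds and every load takes its value in a fixed feasible run. Each instruction then contributes a factor of at least $\exp\{-O(\Lambda\log N)\}$. Since $T=O(s)$, $\Lambda=O(sB)$ and $\log N=O(s)$, we obtain $\log\mathcal L\ge-O(s^3B)$.

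If it is infeasible, every history that produces the data contains a failed clearing or a test with $V\ne h$. A union bound gives
$$\mathcal L\le T\Big[Ne^{-N}+\exp\Big\{-\frac{N_1}{40T^2\Lambda^2}\Big\}\Big]\le\exp\{-\Omega(s^4B)\}.\qquad∎$$

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under Assumption 1 for every fixed $K\ge C$. For the regional SIR models of this section, with piecewise constant rates and unobserved removals, no algorithm estimates $\log\mathcal L$ within $N^{1/4}$ in time $O(N^{K/3-C})$.*

*Proof.* Choose $k=K-O(1)\ge2$ so that Lemma 6 uses $K$ regions, and take $C$ large enough that $K/3-C\le(k-1)/3$. Since $N^{1/4}=O(s^3B)$, the estimate separates the two cases of Lemma 6 for large $s$. It would decide satisfiability in time
$$O(N^{(k-1)/3})+s^{O(1)}\le B^{k-1}s^{O(1)}\le2^{(1-1/k)n}s^{O(1)},$$
contrary to Assumption 1. ∎

The same constructions give evidence against an exponent independent of the model, without using Assumptions 1–3.

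**Corollary 1.** *Estimating the log likelihood within $1$ is W[1]-hard in $d$ for the models of Theorem 1, and in $K$ for those of Theorem 3. In particular, time $f(d)N^{O(1)}$ or $f(K)N^{O(1)}$ would allow us to detect a clique of size $\kappa$ in a graph on $\nu$ vertices in time $f'(\kappa)\nu^{O(1)}$.*

*Proof.* Represent each of $\kappa\le\nu$ vertices by $\lceil\log_2\nu\rceil$ variables. For each pair of positions and each pair of codes that is not an edge, include a clause that excludes those codes. The resulting formula has size $\nu^{O(1)}$ and is satisfiable exactly when the clique exists.

Take $q=\lceil\sqrt\kappa\rceil$ and $k=q^2+1$, and add unused variables so that $n=k\lceil\log_2\nu\rceil$. Then $2^b\le2\nu$. Apply Lemma 4 to the tabulated version with $r=N_0$, or apply Lemma 6. In each case $N=\nu^{O(1)}$, the parameter is $O(\kappa)$, and the two bounds on the log likelihood differ by more than $2$ for large $s$. ∎

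## 5 Discussion

Under Assumption 1, the worst-case exponent for moderate acyclic models with one tabulated rate lies between $d-O(\sqrt d)$ and $d+O(1)$. Under Assumption 2, pure mass action does not permit saving a constant fraction of the exponent, even at the price of a factor $d^{O(d)}$. These bounds apply equally to Laplace inversion, matrix exponentiation, tensor approximation and Monte Carlo methods. Theorem 3 shows that treating regions as closed also has a computational consequence: under Assumption 1, allowing transmission between them, with piecewise constant rates, changes the exponent from a constant to $\Theta(K)$.

Our results concern the worst case with many compartments. They give no useful bound for the SIR model in a single population, with or without a latent period. The models of Section 3 have widely separated rate constants, and the data of Section 4 are very unlikely under their model. The proofs therefore leave room for faster methods that rely on rates of comparable size or on data typical of the model.

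Two questions remain open. One is whether Theorem 1 holds for fixed $d$ without the tabulated rate. Such a model is described by $O(\log N)$ bits, too few to hold the branching programs that we use. The other is the true exponent for regional incidence data, which we have placed between $K/3-O(1)$ and $2K+O(1)$ under Assumption 1.

## References

Abboud, A., T. D. Hansen, V. Vassilevska Williams, and R. Williams (2016). Simulating branching programs with edit distance and friends. *Proceedings of STOC*.

Angluin, D., J. Aspnes, and D. Eisenstat (2008). Fast computation by population protocols with a leader. *Distributed Computing* 21.

Boyle, W. S. and G. E. Smith (1970). Charge coupled semiconductor devices. *Bell System Technical Journal* 49.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Cygan, M., et al. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12.

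Dijkstra, E. W. (1974). Self-stabilizing systems in spite of distributed control. *Communications of the ACM* 17.

Esparza, J., M. Raskin, and C. Weil-Kennedy (2019). Parameterized analysis of immediate observation Petri nets. arXiv:1902.03025.

Fischer, P. C., A. R. Meyer, and A. L. Rosenberg (1968). Counter machines and counter languages. *Mathematical Systems Theory* 2.

Ho, L. S. T., F. W. Crawford, and M. A. Suchard (2016). Direct likelihood-based inference for discretely observed stochastic compartmental models of infectious disease. arXiv:1608.06769.

Künnemann, M., F. Mazowiecki, L. Schütze, H. Sinclair-Banks, and K. Węgrzycki (2023). Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality. arXiv:2305.01581.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (2026). ETH is dead, long live SH. arXiv:2611.02650.

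Qiu, R., et al. (2023). Reconstructing graph diffusion history from a single snapshot. arXiv:2306.00488.

Shapiro, M. and E. Delgado-Eckert (2010). Finding an individual's probability of infection in an SIR network is NP-hard. arXiv:1001.0595.

Sherlock, C. (2021). Direct statistical inference for finite Markov jump processes via the matrix exponential. arXiv:1809.07110.

Soloveichik, D. (2009). Robust stochastic chemical reaction networks and bounded tau-leaping. arXiv:0803.1030.

Soloveichik, D., M. Cook, E. Winfree, and J. Bruck (2008). Computation with finite stochastic chemical reaction networks. *Natural Computing* 7.

Stearns, R. E. and H. B. Hunt III (1990). Power indices and easier hard problems. *Mathematical Systems Theory* 23.
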